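# The null space component in iterated Tikhonov regularization with a difference penalty

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the regularization matrix is not the identity, the limit of iterated Tikhonov regularization may have a component in the null space of the system matrix. We determine how large this component can be, relative to the minimal norm solution, for the $p$th difference matrix on $d$ equidistant points. The system matrix is the rank-$n$ truncation of a sampled exponential kernel. This covers Gaussian blur of fixed width and the finite Laplace and Fourier transforms, with arbitrary sampling points in a fixed bounded set. When $n$ and $d/n$ are large, the worst case has exact order $\min\{n,d/n\}^{p-1/2}$. We compute the leading constant and show that it depends neither on the kernel nor on the sampling points. For exact data and zero initial vector, the same order holds for the iterates, with $n$ the number of singular components resolved so far.

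KEY WORDS: Iterated Tikhonov regularization; Weighted pseudoinverse; Null space; Discrete orthogonal polynomials; Severely ill-posed problem

## 1. INTRODUCTION

Discretization of an integral equation of the first kind gives a linear system
$$Ax=b,\qquad A\in\mathbb C^{d_1\times d},$$
whose matrix has many tiny singular values. We assume that the system is consistent and seek its minimal norm solution $x^\dagger=A^\dagger b$. Norms are Euclidean or spectral, and $\mathcal N(\cdot)$ denotes the null space.

Let $L$ satisfy $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. The iterated Tikhonov method with parameters $\alpha_k>0$ is
$$x^{(0)}=0,\qquad x^{(k+1)}=x^{(k)}+(A^*A+\alpha_kL^*L)^{-1}A^*(b-Ax^{(k)}).\tag{1}$$
Buccini, Donatelli, and Reichel [1] extended the convergence theory for $L=I$ (see [2]) to this method. If $\sum\alpha_k^{-1}=\infty$, the iterates tend to a solution $x^{(\dagger)}$, which is the one with the smallest $\|Lx\|$; cf. [3]. The difference $x^{(\dagger)}-x^\dagger$ lies in $\mathcal N(A)$, so no residual reveals it.

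The null space component of the computed solutions is tabulated in [1], with the smallest singular values of $A$ treated as zero. For first and second differences, its relative size ranges from about $10^{-15}$ to $3\cdot10^{-3}$. We ask how large it can be. Thus we study
$$\nu(A,L)=\max_{0\ne b\in\operatorname{range}A}\frac{\|x^{(\dagger)}-x^\dagger\|}{\|x^\dagger\|}.$$

Throughout, $L=L_p\in\mathbb R^{(d-p)\times d}$ is the matrix of the $p$th forward difference $\Delta^p$, $p\geq1$. The system matrix has the form
$$A=\big[\gamma_r\,e^{\zeta_rs_i+g(s_i)}\big]_{1\le r\le d_1,\ 0\le i<d},\qquad s_i=\frac{2i+1-d}{d}.\tag{2}$$
Here $g$ is a fixed entire function, the $\zeta_r$ are distinct complex numbers in a fixed disk $|\zeta|\le R$, and the weights $\gamma_r\ne0$ are arbitrary. We write $\sigma_1\ge\sigma_2\ge\dots$ for the singular values, continued by zeros, and $A_n$ for the truncated singular value decomposition of rank $n\le d_1$. If $n=d_1$, then $A_n=A$. The vector $x^{(\dagger)}$ that belongs to $A_n$ is also the modified truncated SVD solution of [4].

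Earlier estimates are of two kinds. Those based on the generalized SVD apply to all matrices, but they involve $\|L^\dagger\|$, which grows like $d^p$ [5]. Those in Hilbert scales are independent of the mesh, but they require a link condition that compares $A^*A$ with a function of $L^*L$ [6, 7, 8]. The influence of natural boundary conditions on convergence rates is studied in [9]. We know of no published determination of the order of $\nu$ for the matrices (2).

Put $M=\min\{n,d/n\}$. We prove that, for large $M$,
$$\nu(A_n,L_p)\asymp M^{p-1/2},$$
and we find the leading constant, which is the same for all matrices (2). In this range the component is largest, of order $d^{p/2-1/4}$, when $n\asymp\sqrt d$. We obtain the same order for the iterates (1) with exact data, where $n$ then counts the singular components resolved at step $k$.

Several ideas in the proofs are classical. Banded integration matrices and the enforcement of boundary conditions by the highest coefficients come from the tau method [10]. The passage to a Toeplitz limit and its factorization are standard tools [11]. Discrete orthogonal polynomials are known to describe smooth kernel matrices of fixed size in the flat limit [12]. Here the kernel is fixed, and we need estimates that are uniform in $n$ and $d$.

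Section 2 solves the problem when the data are polynomial moments. Section 3 transfers the solution to the matrices (2) and to the iterates. Examples are given in Section 4 and conclusions in Section 5.

## 2. SOLUTIONS OF MINIMAL SEMINORM WITH PRESCRIBED MOMENTS

Constants $C$, and those implied by $\asymp$, depend only on $p$, $R$, and $g$. We always assume that $M$ is sufficiently large in terms of these. Limits refer to sequences of problems with $M\to\infty$, and we pass to subsequences without changing notation. Let $\omega=n/d$.

Let $\phi_0,\dots,\phi_{d-1}$ be the orthonormal polynomials on $\{0,\dots,d-1\}$ with positive leading coefficients. They are alternately even and odd about the midpoint. For $v\in\mathbb C^d$, we write $v(i)$ for the entries and $v_j=\langle v,\phi_j\rangle$ for the coefficients. The orthogonal projector onto the polynomials of degree less than $m$ is $P_m$.

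The $\phi_j$ are normalized Hahn polynomials with parameters $0,0,d-1$. Put
$$\xi_j=\frac{j(j+1)}d,\qquad G_j=\prod_{l=1}^j\frac{d+l}{d-l},\qquad \varepsilon_j=\Big(\frac{2j+1}{dG_j}\Big)^{1/2},\qquad a_j=j\Big(\frac{1-j^2/d^2}{4j^2-1}\Big)^{1/2},$$
with $a_0=0$. By [13, Section 9.5], we have $\phi_j=(-1)^j\varepsilon_jQ_j$ and
$$Q_j(i)=\sum_{l=0}^{j}\frac{(-1)^l}{l!}\binom il\prod_{r=0}^{l-1}\frac{\xi_j-\xi_r}{1-(r+1)/d},\tag{3}$$
$$(i+1)(i+1-d)\,\Delta Q_j(i)-i(i-d)\,\Delta Q_j(i-1)=d\,\xi_jQ_j(i),\tag{4}$$
$$\operatorname{diag}(s_i)\,\phi_j=a_j\phi_{j-1}+a_{j+1}\phi_{j+1}.\tag{5}$$
The Chu–Vandermonde formula applied to (3) gives $Q_j(-1)=G_j$.

**Lemma 1**
Let $c_l$ be the coefficients of $Lv$ in the orthonormal polynomials on $d-p$ points, with $c_l=0$ for $l\ge d-p$. Then
$$v_j=\sum_{i=0}^p(-1)^iK_{ji}\,c_{j-p+2i},\qquad p\le j<d,\tag{6}$$
where $0\le K_{ji}\le C(d/j)^p$. Moreover, $K_{ji}\asymp(d/j)^p$ for $j\le d/2$, and $K_{ji}\sim\binom pi(d/4j)^p$ if $j\to\infty$ and $j/d\to0$. In particular,
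$$\|(I-P_m)v\|\le C(d/m)^p\|Lv\|,\qquad m\ge p.\tag{7}$$

*Proof*
For $j\ge1$ we have $\phi_j=L_1^*u$, where $u(i)=-\sum_{l\le i}\phi_j(l)$. The vector $u\in\mathbb R^{d-1}$ is a polynomial of degree $j+1$. It has the parity of $j+1$ and is orthogonal to all polynomials of degree less than $j-1$. Hence it is a combination of the orthonormal polynomials of degrees $j-1$ and $j+1$ on $d-1$ points. The identity $\langle u,L_1\phi_j\rangle=1$ and the leading coefficients in (3) give the two coefficients
$$\frac12\Big(\frac{(d+j)(d+j-1)}{(2j-1)(2j+1)}\Big)^{1/2},\qquad-\frac12\Big(\frac{(d-j-1)(d-j-2)}{(2j+1)(2j+3)}\Big)^{1/2}.$$
This is (6) for $p=1$. Applying it $p$ times represents $K_{ji}$ as a sum of $\binom pi$ products of the moduli of such coefficients, and the assertions follow. □

To describe limits, we associate with $v$ two functions in $L^2$ of the unit circle,
$$\tilde v(z)=\sum_jv_jz^{j-n},\qquad \check v(z)=(4\omega)^{-p}\sum_lc_lz^{l-n}.$$
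Let $\kappa(z)=z-1/z$. Lemma 1 shows that weak limits satisfy
$$\tilde v\rightharpoonup V,\quad\check v\rightharpoonup V_1\quad\Longrightarrow\quad V=\kappa^pV_1.\tag{8}$$

Let $\Pi x$ be the vector $y$ that minimizes $\|Ly\|$ subject to $P_ny=P_nx$, and put
$$\rho=\|(I-P_n)\Pi\|=\nu(P_n,L).$$

**Lemma 2**
There is a $\Gamma\ge2$, depending only on $p$, such that the following holds with $|v|_*=\sum_j\Gamma^{|j-n|}|v_j|$.

(a) Let $y=\Pi x$ and $f=L^*Ly$. Then $y_j=0$ for $j\ge n+2p$, and $f_j=0$ unless $p\le j<n$. Moreover, $|f_j|\le C\omega^{2p}\Gamma^{n-j}\|y\|$.

(b) For every $v$ and $0\le m\le n$, there is a $w$ with $P_{n+m}w=P_{n+m}v$ and $\|w\|+\omega^{-p}\|Lw\|\le C\Gamma^m|v|_*$.

*Proof*
The inverse of a triangular band matrix with unit diagonal and bounded entries grows at most geometrically away from the diagonal. By Lemma 1, each system below has this form after its rows are scaled by factors of size at most $C\omega^p$.

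(a) Minimality gives $f\perp\mathcal N(P_n)$, and clearly $f\perp\mathcal N(L)$. Let $K$ be the matrix in (6). The identity $\langle Ly,Lv\rangle=\langle f,v\rangle$ shows that $Ly$ has the coefficients $c=K^*(f_j)$. Hence $c_l=0$ for $l\ge n+p$, and $y_j=0$ for $j\ge n+2p$. Solve (6) downward for $c_{j-p}$, and then solve $c=K^*(f_j)$ downward for $f_j$. This gives the bound for a suitable $\Gamma$.

(b) Set $c_l=0$ for $l<2p$ and for $l\ge n+m+p$. Solve (6) upward for $c_{j+p}$, $p\le j<n+m$. After increasing $\Gamma$ if necessary,
$$|c_{j+p}|\le C\omega^p\sum_{l\le j}\Gamma^{j-l}|v_l|\le C\omega^p\Gamma^{j-n}|v|_*.$$
Choose $w$ such that $Lw$ has these coefficients and $P_pw=P_pv$. The bound for $\|w\|$ follows from (7). □

For $0\le\lambda<\infty$, let $\Phi_\lambda(\theta)$ solve
$$\Big(\frac{\mathrm d}{\mathrm d\theta}\Big)^p\Big(\frac{\mathrm d}{\mathrm d\theta}-\lambda\Big)^p\Phi=0,\tag{9}$$
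with a zero of order at least $p$ at $\theta=-1$ and with $\Phi_\lambda(\theta)=\theta^{p-1}+O(\theta^p)$ at $\theta=0$. By Rolle's theorem, a nonzero solution of (9) has at most $2p-1$ real zeros, counted with multiplicity. Therefore $\Phi_\lambda$ exists and is unique.

**Proposition 3**
Let $M\to\infty$ and $n^2/d\to\lambda\in[0,\infty]$. Then
$$\rho^2\sim\begin{cases}\displaystyle\frac1{((p-1)!)^2}\binom{2p-2}{p-1}\Big(\frac n4\Big)^{2p-1}\int_{-1}^0e^{-\lambda\theta}\Phi_\lambda(\theta)^2\,\mathrm d\theta,&\lambda<\infty,\\[3mm]\displaystyle\binom{2p-2}{p-1}^2\Big(\frac d{4n}\Big)^{2p-1},&\lambda=\infty.\end{cases}\tag{10}$$
If $\|x\|\le1/\rho$ and $y=\Pi x$, then, along a subsequence, $\tilde y$ converges in $L^2$ to
$$Y=(1-z^2)^{p-1}q_1(z),\tag{11}$$
where $q_1$ is a polynomial of degree at most one.

*Proof*
The vector $Ly$ is obtained from $(-1)^pf$ by forming partial sums $p$ times. This produces a polynomial of degree less than $n+p$ that vanishes at $-1,\dots,-p$. It agrees with the polynomial $\Delta^py$ at $d-p$ points, so the two coincide.

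The map $\Pi$ preserves parity. We may therefore fix $m\in\{n,n+1\}$ and assume that only degrees $j\equiv m\pmod2$ occur. Let $\mathcal F$ be the span of the sequences $j\mapsto\Delta^pQ_j(-l)$, $1\le l\le p$. We have shown that
$$\sum_j\varepsilon_jy_j\Psi(j)=0,\qquad\Psi\in\mathcal F.\tag{12}$$
We next find the limit of $\mathcal F$, regarding its elements as functions of $\xi=\xi_j$. We use
$$G(\xi)=\prod_{l\ge d}(1-\xi/\xi_l)^{-1}.$$
The product telescopes to $G(\xi_j)=G_j$. Since $\sum_{l\ge d}1/\xi_l=1$, we have $G'/G=1+O(|\xi|/d)$ for complex $|\xi|\le d/2$, and $G'/G\ge1$ on $[0,d/2]$.

*The case $\lambda<\infty$.* Put $\theta=\xi/\xi_m-1$ and $h=4/n$, and let $\mathrm d\mu=e^{-\lambda\theta}\mathrm d\theta$ on $(-1,0)$. By (3), the space $\mathcal F$ is spanned by
$$\Psi_l=\frac{\Delta^{p+l}Q_j(-1-l)}{(-\xi_m)^{p+l}}=\xi_m^{-p-l}\sum_{i=p+l}^{n+2p}\binom{i-p}l\frac1{i!}\prod_{r=0}^{i-1}\frac{\xi-\xi_r}{1-(r+1)/d},\qquad0\le l<p.$$
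Each factor in the product has modulus at most $2\xi_m(|\theta|+3)$. Hence $\Psi_l$ converges, locally uniformly for $\theta\in\mathbb C$, to
$$\sum_{i\ge p+l}\binom{i-p}l\lambda^{i-p-l}\frac{(1+\theta)^i}{i!}.$$
These limits form a basis of the solutions of (9) that vanish to order $p$ at $-1$.

*The case $\lambda=\infty$.* Put $\theta=\xi-\xi_m$ and $h=4n/d$, and let $\mathrm d\mu=e^{-\theta}\mathrm d\theta$ on $(-\infty,0)$. By (4), both $Q_j(i)$ and $Q_j(-1-i)/G_j$ are polynomials of exact degree $i$ in $\xi_j$ for $0\le i<p$. The elements of $\mathcal F$ vanish for $j<p$. Thus $\mathcal F$ is spanned by
$$\Psi_l=(\theta^lG-I_l)/G_m,\qquad 0\le l<p,$$
where the polynomial $I_l$ interpolates $\theta^lG$ at $\xi_0,\dots,\xi_{p-1}$. We have $I_l=O(\xi_m^{2p})$ for $|\xi|\le2\xi_m$, whereas $G_m\ge e^{\xi_m}$. Hence $\Psi_l\to\theta^le^\theta$ locally uniformly in $\mathbb C$. Put $\Phi_\infty=\theta^{p-1}e^\theta$.

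In both cases, let $\theta_j$ correspond to $\xi_j$. Then $\theta_{m+2i}/h\to i$ and $\varepsilon_{m+2i}/\varepsilon_m\to1$ for fixed $i$. Also, uniformly for $j<n$,
$$h(\varepsilon_j/\varepsilon_m)^2\sim(\theta_{j+1}-\theta_{j-1})\,G_m/G_j.$$
Convergence of Riemann sums now gives
$$h\sum_{j<n}(\varepsilon_j/\varepsilon_m)^2\,\Psi_l(j)\Psi_{l'}(j)\to\int(\lim\Psi_l)(\lim\Psi_{l'})\,\mathrm d\mu.\tag{13}$$
For $\lambda=\infty$, the tails are controlled by $G_j/G_m\le e^{\theta_j}$, and the weighted sum of squares of $I_l/G_m$ is $O(\xi_m^{4p+1}/G_m)=o(1)$.

An element of the limit space is determined by its first $p$ Taylor coefficients at $0$. Therefore $\mathcal F$ has a convergent basis $\Phi^0,\dots,\Phi^{p-1}$ dual to the divided differences $\Psi\mapsto\Psi[\theta_m,\theta_{m+2},\dots,\theta_{m+2l}]$, $0\le l<p$, and $\Phi^{p-1}\to\Phi_\lambda$.

Divide (12) by $\varepsilon_m$, and write its $p$ terms with $j\ge n$ as a combination of these divided differences, with coefficients $\beta_l$. Then
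$$\beta_l=-\sum_{j<n}(\varepsilon_j/\varepsilon_m)\,\Phi^l(j)\,x_j.$$
By (13), the functional $x\mapsto\beta_l$ has norm $O(h^{-1/2})$. For $l=p-1$, its squared norm is asymptotic to $h^{-1}\int\Phi_\lambda^2\,\mathrm d\mu$. The weights of the $l$th divided difference are $O(h^{-l})$, so the last one dominates:
$$y_{m+2i}=\frac{(-1)^{p-1-i}}{(p-1)!\,h^{p-1}}\binom{p-1}i\beta_{p-1}+o(h^{1/2-p})\|x\|,\qquad0\le i<p.$$
This gives (10), because $\sum_i\binom{p-1}i^2=\binom{2p-2}{p-1}$ and $\int\Phi_\infty^2\,\mathrm d\mu=(2p-2)!$. Adding the two parities and using $\|P_ny\|\le1/\rho\to0$ gives (11). □

Every sequence has a subsequence along which $n^2/d$ converges in $[0,\infty]$. Hence $\rho\asymp M^{p-1/2}$ for large $M$.

## 3. ITERATED TIKHONOV REGULARIZATION FOR EXPONENTIAL KERNELS

We first show that the matrices (2) separate polynomials of low and high degree within a bounded number of degrees. We then treat the limit of the iteration, and finally the iterates.

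The symbol $\mathsf e(l)$, $l\ge0$, stands for any quantity that is bounded by $C_\epsilon\epsilon^l$ for every $\epsilon>0$, with $C_\epsilon$ depending only on $\epsilon,p,R,g$. Such bounds are preserved by convolution.

### 3.1. Comparison with polynomial moments

Write $A=A_0D$ with $D=\operatorname{diag}(e^{g(s_i)})$. By (5) and the power series of $e^{\pm g}$,
$$|\langle D^{\pm1}\phi_l,\phi_j\rangle|\le\mathsf e(|j-l|).\tag{14}$$
Let $\hat v(\zeta)=\sum_iv(i)e^{\zeta s_i}$, so that $A_0v=(\gamma_r\hat v(\zeta_r))_r$. Put $\eta=d\tanh(\zeta/d)$. The values $\eta_r$ at the points $\zeta_r$ are distinct and satisfy $|\eta_r|\le2R$.

Define
$$(Jv)(i)=\frac1d\Big(\sum_{l>i}v(l)-\sum_{l<i}v(l)\Big).$$
If $P_1v=0$, summation by parts gives $\widehat{Jv}=\hat v/\eta$. The matrix $J$ is skew-symmetric and maps $s^j$ to $-s^{j+1}/(j+1)$ plus lower terms. Hence
$$J\phi_j=\frac{a_j}j\phi_{j-1}-\frac{a_{j+1}}{j+1}\phi_{j+1},\qquad j\geq 1.\tag{15}$$
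For $v\in\mathcal N(P_m)$ and $1\le i\le m$, it follows that
$$\|J^iv\|\le2^i\frac{(m-i)!}{m!}\|v\|\le\Big(\frac{2e}m\Big)^i\|v\|.\tag{16}$$

Write $\hat\phi_j=\ell_j\eta^j\chi_j$ with $\chi_j(0)=1$. Then $\ell_j=\langle s^j,\phi_j\rangle/j!=\ell_{j-1}a_j/j$, and (15) becomes
$$\chi_{j-1}=\chi_j+\Big(\frac{a_{j+1}}{j+1}\Big)^2\eta^2\chi_{j+1},\qquad\chi_{d-1}=\cosh^{d-1}(\zeta/d),$$
where $a_d=0$. Since $\sum j^{-2}<\infty$, the $\chi_j$ are uniformly bounded for $|\zeta|\le R$. Summing the recurrence gives
$$|\chi_j(\zeta)-1|\le C/(j+1),\qquad|\zeta|\le R.\tag{17}$$

For $m\le n\le d_1$, let $\pi_m$ be the monic polynomial of degree $m$ with minimal norm for the measure $\sum|\gamma_r|^2\delta_{\eta_r}$. These polynomials are orthogonal, and their zeros lie in the convex hull of the $\eta_r$ by Fejér's theorem [14]. Put $\tau_m=\ell_m\|\pi_m\|$. This number is positive for $m<d_1$. Since $\|\pi_{m+1}\|\le\|\eta\pi_m\|$,
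$$\tau_{m+1}\le2R\,\tau_m/(m+1).\tag{18}$$

On $\mathcal N(P_m)$, define $T_m=\prod(I-\vartheta J)$, where $\vartheta$ runs through the zeros of $\pi_m$. Thus $\widehat{T_mv}=\pi_m(\eta)\eta^{-m}\hat v$. The coefficient of $J^i$ in $T_m$ has modulus at most $(2Rm)^i/i!$. From (15)–(17) we get, for $l\ge m$ and $v\in\mathcal N(P_m)$,
$$|\langle T_m\phi_l,\phi_j\rangle|\le\mathsf e(|j-l|),\qquad\|A_0T_mv\|\le C\tau_m\sum_{l\ge m}\frac{(2R)^{l-m}}{(l-m)!}|v_l|.\tag{19}$$

For large $m$ we also have
$$\|T_mv\|\asymp\|v\|,\qquad v\in\mathcal N(P_m).\tag{20}$$
To see the lower bound, note that $\|v\|^2$ is the mean of $|\hat v|^2$ over imaginary $\zeta$ with $|\zeta|<\pi d/2$. Since $\|Jv\|\le2\|v\|/m$, at least three quarters of this mean comes from points with $|\eta|\ge m/4$. At these points, $|\pi_m(\eta)\eta^{-m}|\ge(1-8R/m)^m$.

**Proposition 4**
Let $A$ have the form (2), let $n\le d_1$, and let $M$ be large. Then $\sigma_{m+1}\asymp\tau_m$ for $n-2\le m\le n$.

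Let $F$ be either the orthogonal projector onto $\mathcal N(A_n)$ or the matrix $(I+B^*B)^{-1}$, where $B$ is a multiple of $A$ with $\sigma_n(B)\ge1$ and $\sigma_{n+1}(B)\le2^p$. Then
$$\|F^{1/2}\phi_j\|\le\mathsf e(n-j)\quad(j<n),\qquad\|(I-F)^{1/2}\phi_j\|\le\mathsf e(j-n)\quad(j\ge n).\tag{21}$$

*Proof*
For a constant $m_0$, put $m'=\max\{m,m_0\}$ and
$$\psi_m=(\ell_m/\ell_{m'})\,T_mJ^{m'-m}\phi_{m'}.$$
Then $\hat\psi_m=\ell_m\pi_m(\eta)\chi_{m'}$. By (17), the vectors $A_0\psi_m/\tau_m$, $m<d_1$, differ from orthonormal vectors by at most $C/m'$. Fix $m_0$ so large that the squares of these differences sum to at most $1/4$. Then
$$\Big\|A_0\sum c_m\psi_m\Big\|\ge\frac S2,\qquad\text{where }S^2=\sum\tau_m^2|c_m|^2.\tag{22}$$
Also $|\langle\psi_m,\phi_j\rangle|\le\mathsf e(|m-j|)$. Together with (18), this gives $\|\sum_{l\le m}c_l\psi_l\|\le CS/\tau_m$. The minimax principle now yields $\sigma_{m+1}\ge\tau_m/C$. The reverse bound follows from (19) and (20), since the range of $T_m$ has codimension $m$.

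We turn to $F=(I+B^*B)^{-1}$. Absorbing a factor into the weights, we may assume that $B=A$. Then $\tau_{n-1}\ge1/C$ and $\tau_n\le C$. We use
$$\|F^{1/2}u\|^2=\max_{v\neq0}\frac{|\langle u,v\rangle|^2}{\|v\|^2+\|Bv\|^2},\qquad\|(I-F)^{1/2}u\|^2=\min_v\big(\|u-v\|^2+\|Bv\|^2\big).\tag{23}$$
By (14) and the substitution $v\mapsto Dv$, it suffices to bound these expressions for $u=\phi_j$ with $A_0$ in place of $B$.

Let $v=T_nv'+\sum_{m<n}c_m\psi_m$ with $v'\in\mathcal N(P_n)$. By (19), (20), and (22),
$$S/2\le\|A_0v\|+C\tau_n\|v'\|,\qquad\|v'\|\le C\big(\|v\|+S/\tau_{n-1}\big).$$
Since $\tau_n/\tau_{n-1}\le2R/n$, we obtain $S+\|v'\|\le C(\|v\|+\|A_0v\|)$. In particular, the map $(v',c)\mapsto v$ is injective, and hence onto $\mathbb C^d$. By (18), $|c_m|\le\mathsf e(n-m)S$. Therefore
$$|v_j|\le\mathsf e(n-j)(\|v\|+\|A_0v\|),\qquad j<n,$$
which is the first bound in (21).

Now let $j\ge n$ and $l=\lfloor(j-n)/2\rfloor$. Let $U$ be the Taylor polynomial of degree $l$ of $\prod(1-\vartheta X)^{-1}$, where $\vartheta$ runs through the zeros of $\pi_n$. The coefficients of $U$ and of $U\prod(1-\vartheta X)$ are majorized by those of $(1-2RX)^{-2n}$. The latter are at most $(6Rj)^i/i!$ for $i\le j$. By (16), the vector $v'=U(J)\phi_j\in\mathcal N(P_{n+l})$ satisfies
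$$\|v'\|\le C,\qquad\|T_nv'-\phi_j\|\le\sum_{i>l}C^i/i!.$$
By (19), $\|A_0T_nv'\|\le\mathsf e(l)$. Inserting $v=T_nv'$ in (23) gives the second bound in (21).

Finally, take $B=A/\sigma_n$. The projector onto $\mathcal N(A_n)$ is then at most $2F$, and its complement is at most $2(I-F)$. Hence the projector satisfies (21) as well. □

We record two consequences. They hold for all $v$ when $F=(I+B^*B)^{-1}$. In the projector case they hold for $v\in\mathcal N(A_n)$, with the term $\|Bv\|$ omitted:
$$|v_j|\le\mathsf e(n-j)(\|v\|+\|Bv\|)\quad(j<n),\qquad\|v\|\le C\big(\omega^{-p}\|Lv\|+\|Bv\|\big).\tag{24}$$
The first follows directly from (21). For the second, choose a constant $m$ with $\|P_{n-m}v\|\le\frac12(\|v\|+\|Bv\|)$ and apply (7). In particular, $\mathcal N(A_n)\cap\mathcal N(L)=\{0\}$.

**Lemma 5**
Let $F$ be as in Proposition 4. Then
$$|\langle(I-F-P_n)\phi_l,\phi_j\rangle|\le C(2\Gamma)^{-|j-n|-|l-n|}.\tag{25}$$
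For $u\in\mathcal N(P_n)$ and $v\in\mathbb C^d$, there is a decomposition $u+v=w+Fw'$ with
$$\|w\|+\omega^{-p}\|Lw\|+\|w'\|\le C(\|u\|+|v|_*).$$

*Proof*
If $j,l<n$ or $j,l\ge n$, then (25) follows from (21) and the Cauchy–Schwarz inequality. If $j<n\le l$, the entry is bounded both by $\|F\phi_j\|$ and by $\|(I-F)\phi_l\|$, and hence by their geometric mean. The remaining case is symmetric.

By (25),
$$|(I-F)u|_*\le C(2\Gamma)^{-m}\|u\|,\qquad u\in\mathcal N(P_{n+m}).$$
Taking $m=0$ and writing $u=Fu+(I-F)u$, we see that it suffices to decompose $v$. With $w$ from Lemma 2(b),
$$v=w+F(v-w)+v^+,\qquad v^+=(I-F)(v-w),\qquad|v^+|_*\le C2^{-m}|v|_*.$$
Fix $m$ so that $C2^{-m}\le1/2$. Repeat the construction with $v^+$, and sum the resulting geometric series. □

### 3.2. The limit of the iteration

**Theorem 6 (Null space component)**
Fix $p$, $R$, and $g$. Consider any sequence of matrices (2) and ranks $n\le d_1$ with $M\to\infty$ and $n^2/d\to\lambda\in[0,\infty]$. Then $\nu(A_n,L_p)^2$ is asymptotic to the right-hand side of (10). Consequently, there are constants $M_0$ and $C$ such that
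$$C^{-1}M^{p-1/2}\le\nu(A_n,L_p)\le CM^{p-1/2}\qquad\text{whenever }M\ge M_0.$$

*Proof*
Let $N=\mathcal N(A_n)$, and let $F$ be the orthogonal projector onto $N$. Take any sequence of vectors with $\|x\|\le1/\rho$, and put $b=A_nx$ and $y=\Pi x$. The vector $x^{(\dagger)}$ is characterized by $x-x^{(\dagger)}\in N$ and $Lx^{(\dagger)}\perp LN$.

The maps $x\mapsto x^{(\dagger)}$ and $\Pi$ have norms $(1+\nu^2)^{1/2}$ and $(1+\rho^2)^{1/2}$. It therefore suffices to prove that $\|x^{(\dagger)}\|-\|y\|\to0$. We may assume that $\tilde y\to Y$ as in (11), and that the mean of the zeros of $\pi_n$ tends to a number $\beta$.

*The limit of the null space.* Shift the coefficient indices by $n$. By (5) and (15), the matrices $\operatorname{diag}(s_i)$ and $nJ$ converge entrywise to multiplication by $(z+1/z)/2$ and by $-\kappa/2$. Also $\prod(1-\vartheta X/n)\to e^{-\beta X}$. Hence $D^{-1}T_n$ converges entrywise to multiplication by
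$$E(z)=\exp\Big(\frac\beta2\kappa(z)-g\Big(\frac{z+1/z}2\Big)\Big),$$
acting on the Hardy space $H^2$. Its entries have uniform off-diagonal decay by (14) and (19).

On the range of $D^{-1}T_n$ we have $\|(I-F)v\|\le\|Av\|/\sigma_n\le C\|v\|/n$. This range has the same dimension as $N$, so the gap between the two spaces tends to zero. In view of (20), we obtain two facts:

- If $v\in N$ is bounded, then every weak limit of $\tilde v$ lies in $EH^2$.
- Every element of $EH^2$ is a strong limit of functions $\tilde v$ with $v\in N$.

Let $E_-$ be the part of the Laurent series of $\log E$ with negative powers, and put
$$\Theta(z)=\exp\big(E_-(z)-\overline{E_-(1/\bar z)}\big).$$
This function is analytic for $z\ne0$ and has modulus one on the unit circle. The quotient $E/\Theta$ is entire and has no zeros, so $EH^2=\Theta H^2$.

*An approximation of $x^{(\dagger)}$.* Choose $q_2$ of degree at most one with $\Theta q_2=q_1$ at $z=\pm1$, and put
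$$Z=\Theta\,(1-z^2)^{p-1}q_2.$$
For every polynomial $q$ of degree at most one,
$$\|(1-z^2)^{p-1}q\|_{L^2}^2=\frac12\binom{2p-2}{p-1}\big(|q(1)|^2+|q(-1)|^2\big).$$
Thus $\|Z\|=\|Y\|$.

The function $W=(Z-Y)/\kappa^p$ is analytic for $z\ne0$. Let $w$ be the vector with $P_pw=0$ for which $\check w$ is the Laurent series of $W$, truncated to the available indices. By Lemma 1, $|w_j|\le C(2\Gamma)^{-|j-n|}$ and $\tilde w\to Z-Y$.

Put $u=(I-P_n)y+w$. Then $\tilde u\to Z\in EH^2$, so $\|(I-F)u\|\to0$. By (25), the coefficients of $(I-F)u$ are bounded by $C(2\Gamma)^{-|j-n|}$. Dominated convergence gives $|(I-F)u|_*\to0$. We have
$$x-y-w=(I-P_n)x-(I-F)u-Fu.$$
Apply Lemma 5 to the first two terms on the right. It allows us to change $w$ by $o(1)$ in the norm $\|\cdot\|+\omega^{-p}\|L\cdot\|$ so that $x-y-w\in N$. After this change, $y+w-x^{(\dagger)}\in N$.

*The approximation is asymptotically exact.* We claim that
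$$\omega^{-2p}\langle L(y+w),Lv\rangle\to0\quad\text{for every sequence }v\in N\text{ with }\|Lv\|\le\omega^p.\tag{26}$$
By (24), such a sequence is bounded. Let $\tilde v\rightharpoonup V\in\Theta H^2$ and $\check v\rightharpoonup V_1$. Write $V_1=z^p\Theta U$ with $U\in L^2$. By (8), $(1-z^2)^pU\in H^2$. The Fourier coefficients of $U$ with negative index therefore form a polynomial sequence in each parity. Being square summable, they vanish. Thus $U\in H^2$.

Let $f=L^*Ly$. The proof of Lemma 2 shows that $(y_j)_{j\geq p}=KK^*(f_j)$. Hence $(4\omega)^{-2p}\tilde f$ converges coefficientwise to the expansion of $(-1)^pY/\kappa^{2p}$ in $|z|>1$. Lemma 2(a) and (24) permit passage to the limit in $\sum f_j\bar v_j$. We obtain
$$(4\omega)^{-2p}\langle L(y+w),Lv\rangle\to\big\langle(-1)^pY/\kappa^{2p},V\big\rangle+\langle W,V_1\rangle.$$
The brackets on the right pair the coefficients of a Laurent series in $1<|z|<\infty$ with the conjugated coefficients of one in $0<|z|<1$. Such a pairing converges absolutely. It is preserved when both series are multiplied by $\Theta$, and the adjoint of multiplication by $\kappa$ is multiplication by $-\kappa$. The limit therefore equals
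$$\langle Z/\kappa^p,V_1\rangle=(-1)^p\big\langle q_2/(1-z^2),U\big\rangle.$$
This is zero, because $q_2/(1-z^2)$ has only negative powers in $|z|>1$. Thus (26) holds.

For $v=y+w-x^{(\dagger)}$, we have $\|Lv\|^2=\langle L(y+w),Lv\rangle$. Hence (26) gives $\omega^{-p}\|Lv\|\to0$, and (24) gives $\|v\|\to0$. Consequently, $\|x^{(\dagger)}\|\to\|Z\|=\|Y\|=\lim\|y\|$. □

**Remark 7**
The growth concerns rough solutions. If $A_nx=b$, then (24) gives $\|x-x^{(\dagger)}\|\le C\omega^{-p}\|Lx\|$. For samples of a fixed nonzero function in $C^p[-1,1]$, this is $O(n^{-p})\|x\|$.

### 3.3. The stationary and non-stationary iterates

We now apply (1) to $A$ itself, without truncation.

**Theorem 8 (Growth of the iterates)**
Let $A$ have the form (2), and let $\alpha_0,\dots,\alpha_{k-1}>0$ be arbitrary, $k\geq1$. Put
$$t=\sum_{l<k}\alpha_l^{-1},\qquad n=\#\{m\geq 1:\ \sqrt t\,\sigma_m\ge(m/d)^p\}.$$
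There are $M_0$ and $C$, depending only on $p,R,g$, such that $M=\min\{n,d/n\}\ge M_0$ implies
$$C^{-1}M^{p-1/2}\le\max_{0\ne b\in\operatorname{range}A}\frac{\|x^{(k)}\|}{\|x^\dagger\|}\le CM^{p-1/2}.$$
The same bounds hold with $x^{(k)}$ replaced by its orthogonal projection onto $\mathcal N(A_{n-1})$.

*Proof*
Proposition 4 applies to $B=\omega^{-p}\sqrt t\,A$ and $F=(I+B^*B)^{-1}$. Put
$$[v]^2=\omega^{-2p}\|Lv\|^2+\|Bv\|^2.$$
Let $\|x\|\le1/\rho$, $b=Ax$, and $y=\Pi x$, so that $\|y\|\le2$. Lemma 5 gives $x-y=w+Fw'$ with $\|w\|+\omega^{-p}\|Lw\|+\|w'\|\le C$.

Let $x'$ be the result of one Tikhonov step with parameter $1/t$, and put $v=x-x'-Fw'$. The normal equations yield
$$[v]^2=\omega^{-2p}\langle L(y+w),Lv\rangle-\langle BFw',Bv\rangle.$$
By Lemma 2(a) and (24), $\omega^{-2p}|\langle Ly,Lv\rangle|\le C[v]$. Since $\|BF\|\le1$, we get $[v]\le C$. As $x'-y=w-v$, it follows that
$$\|x'-y\|+\omega^{-p}\|L(x'-y)\|+\|B(x-x')\|\le C.\tag{27}$$

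Diagonalize $A^*A$ and $L^*L$ by a simultaneous congruence, as in [1]. For a generalized singular value $\varsigma$, the errors $x-x'$ and $x-x^{(k)}$ have the factors
$$r'=(1+t\varsigma^2)^{-1},\qquad r=\prod_{l<k}(1+\varsigma^2/\alpha_l)^{-1}.$$
Both factors vanish on $\mathcal N(L)$. From $\max\{0,1-t\varsigma^2\}\le r\le r'$ we get $(r'-r)^2\le r'^2\min\{1,t\varsigma^2\}$. Therefore $[x^{(k)}-x']^2\le2\|B(x-x')\|^2$. By (24), inequality (27) then holds for $x^{(k)}$ as well. This proves the upper bound.

Suppose that the lower bound fails for every choice of $M_0$ and $C$. Then there is a sequence with $M\to\infty$ along which $x^{(k)}\to0$ uniformly for $\|x\|\le1/\rho$. Choose $x$ with $\|(I-P_n)y\|=1$, so that $Y\ne0$ in (11). Apply (27) and (8) to $x^{(k)}-y$. We obtain $Y\in\kappa^pL^2$, that is, $q_1/(1-z^2)\in L^2$. Since $q_1$ has degree at most one, this forces $q_1=0$, a contradiction.

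Finally, $\sigma_{n-1}(B)\ge n/C$ by (18) and Proposition 4. By (27), the component of $x^{(k)}$ orthogonal to $\mathcal N(A_{n-1})$ has norm at most $1/\rho+C/n$. This tends to zero as $M\to\infty$, and the last assertion follows. □

**Remark 9**
For exact data, the residual norms decrease strictly as long as they are nonzero. Every iterate is therefore the output of the discrepancy principle for a suitable noise bound. Thus this stopping rule does not exclude the growth in Theorem 8.

## 4. EXAMPLES

**Gaussian blur** The Toeplitz matrix $[\exp(-(s_r-s_i)^2/\varrho^2)]$ has the form (2), with $\zeta_r=2s_r/\varrho^2$ and $g(s)=-s^2/\varrho^2$. The Laplace and Fourier transforms correspond to $g=0$ with real and imaginary $\zeta_r$, respectively. Since $\Phi_0=(1+\theta)^p\theta^{p-1}$, Theorem 6 gives the leading terms in Table I.

| Penalty | $n\to\infty,\ n^2/d\to0$ | $n^2/d\to\infty,\ n/d\to0$ |
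|---|---|---|
| $L_1$ | $(n/12)^{1/2}$ | $\frac12(d/n)^{1/2}$ |
| $L_2$ | $(n^3/3360)^{1/2}$ | $\frac14(d/n)^{3/2}$ |

Table I. Leading terms of $\nu(A_n,L_p)$ for the matrices (2).

For $L_1$ and $n^2/d\to\lambda\in(0,\infty)$, the transition between the two columns is
$$\nu(A_n,L_1)^2\sim\frac n4\cdot\frac{\sinh\lambda-\lambda}{\lambda(\cosh\lambda-1)}.$$

**Baart** The kernel $e^{s\cos t}$ of this test problem is not of the form (2). An idealization shows that it can behave differently. Let the row space of $A$ consist of the polynomials of degree less than $n$ in $\cos t$, sampled at $t=(i+\frac12)\pi/d$. This space is spanned by the first $n$ eigenvectors of $L_1^*L_1$. Hence $\nu(A,L_1)=0$.

For $L_2$, let $\mu_j=4\sin^2(j\pi/2d)$ be the eigenvalues of $L_1^*L_1$. The normalized eigenvectors have first entries $e_0=d^{-1/2}$ and $e_j=(2/d)^{1/2}\cos(j\pi/2d)$ for $j\ge1$. Deleting the first and last rows of $L_1^*L_1$ gives $-L_2$. In eigenvector coordinates and within one parity, we therefore have
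$$\|L_2v\|^2=\min_c\sum_j|\mu_jv_j-ce_j|^2.$$
With $v_j$ prescribed for $j<n$, the minimizer has
$$c=\frac{\sum_{j<n}\mu_je_jv_j}{\sum_{j<n}e_j^2},\qquad v_j=\frac{ce_j}{\mu_j}\quad(j\ge n).$$
Consequently, as $M\to\infty$,
$$\nu(A,L_2)^2=\max_{\text{parity}}\frac{\sum_{j<n}\mu_j^2e_j^2\ \sum_{j\ge n}e_j^2/\mu_j^2}{\big(\sum_{j<n}e_j^2\big)^2}\to\frac1{15}.$$
This calculation concerns the idealized row space only. It agrees qualitatively with [1, Table I], where the component is at rounding level for $L_1$ but not for $L_2$.

## 5. CONCLUSIONS

For the exponential kernels (2) and large $n$ and $d/n$, a difference penalty can produce a null space component that exceeds the minimal norm solution by a factor of order $\min\{n,d/n\}^{p-1/2}$, and this is the largest possible order. The leading constant is that of the polynomial moment problem. For exact data, the iterates obey the same order for every choice of the regularization parameters.

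These are worst-case asymptotic results for fixed $p$, $R$, and $g$. The constants in Table I suggest that the effect is moderate at small ranks. Kernels whose singular values decay only geometrically, such as the gravity kernel used in [1], are not covered.
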